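# Mixing stock prices with geometric Brownian motions turns one market factor into $N^{2/3}$ outliers in long samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent method for detecting signals in financial correlation spectra tunes the signal-to-noise ratio by averaging each stock price with a geometric Brownian motion, with weight $|\beta|$. We ask what this does to a Gaussian market with one factor and equal correlations, whose spectrum has a single outlier. The number $N$ of stocks and the number of days grow proportionally. The daily volatilities are fixed or, more generally, large compared with $N^{-1/6}$. For $0<|\beta|<1$, we prove that the number of eigenvalues above any level $x$ beyond the bulk is $(F(x)+o(1))N^{2/3}$ in probability, with $F$ positive and strictly decreasing. The limiting bulk and $F$ are functionals of the market path, and depend on $\beta$ only through its sign. We give a formula for $F$, with explicit two-sided bounds on its one implicit constant.

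## I. Introduction

The spectrum of a large correlation matrix of stock returns is usually read in two parts. A bulk close to the Marchenko–Pastur (MP) law is attributed to noise, and a few isolated eigenvalues to factors [2]. When the number of factors is fixed, theory supports this reading, since each factor produces at most one outlier [3]. The difficult case is a spectrum that trails off continuously, with no gap at which to cut.

Achitouv, Lahoche and Ousmane Samary [1] approach this case through a Langevin dynamics whose relaxation rates are built from the eigenvalues. To vary the signal-to-noise ratio, they replace each price $S_i$ by

$$
S_i^{\rm sim}=|\beta|\,S_i^{\rm GBM}+(1-|\beta|)\,S_i ,\tag{1}
$$

where $S_i^{\rm GBM}$ is a geometric Brownian motion fitted to the stock. The driving noises are independent for $\beta>0$ and identical for $\beta<0$. The mixture is linear in prices, whereas correlations are computed from log-returns. This raises a question: *what spectrum does (1) produce from a market with exactly one factor?*

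We answer it for Gaussian, equally correlated returns, when stocks and days grow proportionally and the daily volatilities are much larger than $N^{-1/6}$. There is one outlier at $\beta=0$ (see [4]) and none at $\beta=1$. Every intermediate value gives of order $N^{2/3}$ outliers, with the same limiting counting function, and they fill every interval above the bulk. In this limit the interpolation itself creates a nearly continuous tail. The result concerns long samples; the five-year sample of [1] is not in this regime.

The heuristic reason is that, over a long period, the larger of the two prices dominates (1). The exposure of a stock to the market is then switched on and off by the sign of a Brownian motion. Such a sign has covariance eigenvalues of order $k^{-3/2}$, and $Nk^{-3/2}$ exceeds the noise level for $k\lesssim N^{2/3}$.

Several earlier results are close. Breaks in factor loadings inflate the estimated number of factors [8], and [9] gives conditions under which principal components tolerate unstable loadings. Integrated series produce spurious factors [10], although the data here are already differenced. Zheng and Li [6] found the effect of varying volatility on the bulk. Huang [5] located the outliers created by a given perturbation of rank $o(N)$ that is independent of the noise, and we use the same standard Schur complement reduction. None of these works gives the present count, and two obstacles have to be removed. First, the loadings are discontinuous functions of the noise itself. Second, given the market path, their covariance kernel is random at every scale, so the classical Weyl law for weakly singular kernels [11] does not apply. We treat the first by exchanging Brownian bridges. For the second we adapt the superadditivity method used for random Schrödinger operators [12].

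Section II defines the model and states the theorem. Section III reduces the problem to an integral operator. Section IV counts its eigenvalues and draws the consequences for signal detection, and Section V concludes. Appendix A recalls the local law that we use, and Appendix B bounds the constant.

## II. The model

There are $N$ stocks and $P$ daily returns, with $N/P\to q\in(0,\infty)$. Day $k$ is placed at time $t_k=k/P$, and $\Delta_kf=f(t_k)-f(t_{k-1})$. Let $M,W_0,B_i,W_i$ be independent standard Brownian motions on $[0,1]$. Fix $0<\rho<1$ and $0<|\beta|<1$. Put $\iota=1$ if $\beta>0$ and $\iota=0$ if $\beta<0$, and set

$$
U_i=\sqrt\rho\,M+\sqrt{1-\rho}\,B_i,\qquad V_i=\iota W_i+(1-\iota)W_0 .
$$

The prices are

$$
S_i(k)=S_i(0)\,e^{\mu_ik+\sigma_i\sqrt P\,U_i(t_k)},\qquad 
S_i^{\rm GBM}(k)=S_i(0)\,e^{\hat\mu_ik+\hat\sigma_i\sqrt P\,V_i(t_k)} .
$$

The daily log-returns of $S_i$ thus have mean $\mu_i$, volatility $\sigma_i$ and mutual correlation $\rho$. We allow two calibrations, labelled by $b\in\{0,1\}$. For $b=0$, $(\hat\mu_i,\hat\sigma_i)=(\mu_i,\sigma_i)$. For $b=1$, they are the sample mean and standard deviation of the log-returns of $S_i$.

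Let $C$ be the Pearson correlation matrix of the log-returns of (1). For a self-adjoint operator $K$, let $\mathcal N(x;K)$ be the number of its eigenvalues above $x$.

The limit is described by the processes

$$
X_i(t)=U_i(t)-b\,tU_i(1)-V_i(t),\qquad \chi_i=\mathbf 1\{X_i>0\},\qquad v_i=(1-\rho)\chi_i+\iota(1-\chi_i).
$$

Write $U_i-V_i=\Gamma+\xi_i$, with common part $\Gamma=\sqrt\rho\,M-(1-\iota)W_0$. Then $\Gamma$ and $\xi_i$ are independent Brownian motions with variance rates $\gamma$ and $2-\gamma$, where

$$
\gamma=\rho+1-\iota .
$$

We call $\mathcal M=(M,W_0)$ the market path and write $\mathbb E_0$ for expectation given $\mathcal M$. The $X_i$ are conditionally i.i.d., and we drop the index for a generic one.

The bulk is governed by a functional $g_x$ of the path $X$ and a function $h_x(t)$, which solve

$$
\boxed{\ \frac1{g_x}=x-\int_0^1v(t)h_x(t)\,dt,\qquad \frac1{h_x(t)}=1-q\,\mathbb E_0[v(t)g_x].\ }\tag{2}
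$$

Precisely, $g_x=\sum_{p\ge0}g^{(p)}x^{-p-1}$ and $h_x=\sum_{p\ge0}h^{(p)}x^{-p}$, with $g^{(0)}=h^{(0)}=1$ and

$$
g^{(p+1)}=\sum_{j=0}^pg^{(j)}\int_0^1v\,h^{(p-j)}dt,\qquad 
h^{(p+1)}(t)=q\sum_{j=0}^ph^{(j)}(t)\,\mathbb E_0[v(t)g^{(p-j)}].\tag{3}
$$

Let $x_+=\limsup_p(\mathbb E_0g^{(p)})^{1/p}$. Since $0\le v\le1$, and $v\equiv1$ gives the MP moments, $x_+\le(1+\sqrt q)^2$.

Let $\ell(t)$ be the density of $X(t)$ at zero given $\mathcal M$. For $x>x_+$, its weighted version is

$$
\ell_x(t)=\lim_{y\downarrow0}\frac1{2y}\,\mathbb E_0\big[g_x\mathbf 1\{|X(t)|\le y\}\big].
$$

**Theorem.** *In this model, assume that $N^{1/6}\min_i\sigma_i\to\infty$.*

*(i) The empirical spectral distribution of $C$ converges weakly, in probability, to the probability measure $\nu$ with moments $\mathbb E_0g^{(p)}$. The top of its support is $x_+$.*

*(ii) For every $\delta>0$, $\sup_{x\ge x_++\delta}|N^{-2/3}\mathcal N(x;C)-F(x)|\to0$ in probability, where*

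$$
\boxed{\ F(x)=\kappa_\gamma\int_0^1\big[\gamma\,h_x(t)\,\ell_x(t)\big]^{2/3}dt .\ }\tag{4}
$$

*(iii) The constant $\kappa_\gamma$ depends only on $\gamma$, and*

$$
\frac1\pi\Big(\frac{2-\gamma}4\Big)^{1/3}\le\kappa_\gamma\le\frac1\pi\Big(\frac12\Big)^{1/3}.\tag{5}
$$

*The function $x^{2/3}F(x)$ is nonincreasing, with limit $F_\infty=\kappa_\gamma\int_0^1[\gamma\ell(t)]^{2/3}dt>0$.*

Neither $\nu$ nor $F$ involves $|\beta|$, $\mu_i$ or $\sigma_i$. For example, when $\beta>0$ and $b=0$,

$$
F_\infty=\kappa_\rho\,\rho^{2/3}\int_0^1\frac{e^{-\rho M(t)^2/(3(2-\rho)t)}}{[2\pi(2-\rho)t]^{1/3}}\,dt ,
$$

and (5) gives $0.234<\kappa_{0.4}<0.253$.

**Remark.** The bulk is not a rescaled MP law of ratio $q$. Its first two moments are $m_1=\mathbb E_0\int v$ and $m_2=\mathbb E_0(\int v)^2+q\int(\mathbb E_0v)^2$. Since $\int v$ is not conditionally constant, $m_2>(1+q)m_1^2$, whereas such a law gives equality.

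## III. Analysis at quenched market path

### A. Conventions and Brownian estimates

Put $n=N^{2/3}$. "With high probability" means with probability tending to one. When we condition on $\mathcal M$, levels, tolerances and constants may depend on it. This does not affect convergence in probability.

A sequence of random operators $E$ is *negligible* if, for each $\epsilon>0$, it has $o_{\mathbb P}(n)$ singular values above $\epsilon$. It suffices that $\|E\|=o_{\mathbb P}(1)$, or that one of $\operatorname{rank}E$, $\|E\|_{\rm HS}^2$ and $\operatorname{Tr}(EE^*)^2$ be $o_{\mathbb P}(n)$.

Write $Y\sim Y'$ if $Y-Y'$ is negligible. By Weyl's inequalities this is an equivalence relation, and it implies

$$
\mathcal N(x+\epsilon;YY^*)\le\mathcal N(x;Y'Y'^*)+o_{\mathbb P}(n).\tag{6}
$$

The same holds for the eigenvalue counts of two equivalent self-adjoint operators.

Divide $[0,1]$ into *long* intervals $I_j=[\tau_{j-1},\tau_j]$ with lengths in $[N^{-1/2},2N^{-1/2}]$. Subdivide these into *short* intervals with lengths in $[N^{-3/4},2N^{-3/4}]$. All endpoints are taken among the $t_k$. The short intervals have midpoints $u_1,\dots,u_m$, with $m\le N^{3/4}$. Let $\bar t$ be the midpoint of the short interval containing $t$, and $\bar t_k$ that of the one containing $[t_{k-1},t_k]$.

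Put $d=N^{-1/4}\log N$. Except with probability $O(N^{-10})$, $\Gamma$ and all the $X_i$ oscillate by less than $d$ on every long interval.

Let $\operatorname{Occ}(y)$ be the time spent by $X$ in $[-y,y]$. Then

$$
\mathbb P(\chi(s)\ne\chi(t))\lesssim\sqrt{(t-s)/s}\quad(s<t),\qquad \mathbb E\operatorname{Occ}(y)^p\lesssim_p y^p.\tag{7}
$$

For the first bound, condition on $U$ and $V(t)-V(s)$. A sign change then confines $V(s)$ to an interval of length $|X(t)-X(s)|$. For the second, given $U$, the joint density of $X$ at times $s_1<\dots<s_p$ is at most $\prod_j(s_j-s_{j-1})^{-1/2}$, with $s_0=0$. This is integrable over the times.

Let $X_i^*$ be the polygonal interpolation of $X_i$ at the $\tau_j$, and $\chi_i^*=\mathbf 1\{X_i^*>0\}$. The oscillation bound and (7) with $p=5$ give

$$
\max_{i\le N}\int_0^1\big(|\chi_i(t)-\chi_i(\bar t)|+|\chi_i(t)-\chi_i^*(t)|\big)dt=o_{\mathbb P}(1).\tag{8}
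$$

Given $\mathcal M$, $X(t)$ is Gaussian with variance at least $(1-\rho)t(1-t)$.

The calibration $b=1$ uses terminal values, so we need one more fact. For a standard planar Brownian motion $\mathbf B$,

$$
\Delta_k\mathbf B=\zeta_k+\zeta_k',\qquad \zeta'_k=\frac{\mathbf B(1)-\mathbf B(t_{k-1})}{P-k+1},\qquad \mathbb E\sum_k|\zeta_k'|^2\lesssim\frac{\log P}P.\tag{9}
$$

Here $\zeta_k$ is centered Gaussian with covariance $\frac{P-k}{P(P-k+1)}\mathrm{Id}$. It is independent of $\mathbf B(1)$ and the path up to $t_{k-1}$.

### B. From prices to signs

Put $\mathbf B_i=(B_i,W_i)$ and $a_i=(\sqrt{1-\rho}\,\chi_i,\ \iota(1-\chi_i))$, so that $|a_i|^2=v_i$.

**Lemma 1.** *We have $C=YY^\top$ with $Y\sim A+Z$, where $A_{ik}=\chi_i(\bar t_k)\Delta_k\Gamma$ and $Z_{ik}=a_i(t_{k-1})\cdot\Delta_k\mathbf B_i$.*

*Proof.* Let $s_i=\sigma_i\sqrt P$, $\theta_i=\hat\sigma_i/\sigma_i$, $\hat X_i=X_i+(1-\theta_i)V_i$ and $\phi(y)=\log(|\beta|+(1-|\beta|)e^y)$. Then

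$$
\log S_i^{\rm sim}=\log S_i^{\rm GBM}+\phi(s_i\hat X_i).
$$

Subtracting $\hat\mu_i$ from the returns and dividing them by $s_i$ leaves $C$ unchanged. The returns become

$$
r_{ik}=\theta_i\Delta_kV_i+w_{ik}\Delta_k\hat X_i,\qquad w_{ik}=\int_0^1\phi'\big(s_i[\hat X_i(t_{k-1})+\lambda\Delta_k\hat X_i]\big)d\lambda.\tag{10}
$$

We compare them with $r^0_{ik}=\chi_i(t_{k-1})\Delta_kU_i+(1-\chi_i(t_{k-1}))\Delta_kV_i$.

With high probability, all of $|\Delta_kU_i|$, $|\Delta_kV_i|$ and $|\theta_i-1|$ are at most $P^{-1/2}\log N$, and all $|U_i|,|V_i|$ are at most $\log N$. On this event

$$
r_{ik}-r^0_{ik}=(w_{ik}-\chi_i(t_{k-1}))\,\Delta_k(U_i-V_i)+O(P^{-1}\log^2N).
$$

Since $|\phi'(y)-\mathbf 1_{y>0}|\lesssim e^{-|y|}$, we also have

$$
(w_{ik}-\chi_i(t_{k-1}))^2\lesssim\mathbf 1\{|X_i(t_{k-1})|\le4P^{-1/2}\log^2N\}+e^{-s_i|X_i(t_{k-1})|}.
$$

For $k\ge2$, $V_i(t_{k-1})$ is independent of $(U_i,\Delta_kV_i)$ and has density at most $t_{k-1}^{-1/2}$. Integrating over it first gives

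$$
\|r-r^0\|_{\rm HS}^2=O_{\mathbb P}\Big(\frac N{\min_is_i}+\sqrt N\log^2N\Big)=o_{\mathbb P}(n).
$$

This is the only use of the assumption on the volatilities.

Let $\Pi$ subtract from a row its mean, and take $Y_i=\Pi r_i/|\Pi r_i|$. Apply (9) to $(U_i,V_i)$. Up to a vector of mean square norm $O(\log P/P)$, the row $r_i^0$ has independent centered Gaussian entries with the variances given there. Hence $\mathbb E(1-|\Pi r_i^0|)^2\lesssim\log P/P$, and

$$
\sum_i|Y_i-\Pi r_i|^2=\sum_i(1-|\Pi r_i|)^2\le2\|r-r^0\|_{\rm HS}^2+O_{\mathbb P}(\log N).
$$

Centering is a change of rank one, so $Y\sim r^0$.

Finally, $r^0_{ik}=\chi_i(t_{k-1})\Delta_k\Gamma+Z_{ik}+(1-\iota)\Delta_kW_0$, and the last term has rank at most one. By (7), replacing $t_{k-1}$ by $\bar t_k$ in the first term costs $O_{\mathbb P}(N^{5/8}\log^2N)$ in squared Hilbert–Schmidt norm. ∎

### C. Separating the noise from the signs

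**Lemma 2.** *On an enlarged probability space, $A+Z\sim Y'$, where $Y'$ has, jointly with $\mathcal M$, the law of*

$$
\chi_i(\bar t_k)\,\Delta_k\Gamma+\sqrt{v_i(\bar t_k)/P}\;z_{ik}.\tag{11}
$$

*Here the $z_{ik}$ are independent standard Gaussians, independent of all the paths.*

*Proof.* Call the cell $(i,j)$ *active* if $|X_i(\tau_{j-1})|\le d$. We first show that the restriction of $Z$ to active cells is negligible.

By (9), we may replace $\Delta_k\mathbf B_i$ by $\zeta_{ik}$. Call the resulting matrix $E$. Given $\mathcal M$, its rows $e_i$ are i.i.d. martingale difference sequences. Thus $\mathbb E_0e_ie_i^\top$ is diagonal, with entries at most $p_k/P$, where $p_k$ is the conditional probability that day $k$ lies in an active cell.

For a cell starting at $\tau$, we have $p_k\lesssim\min(1,d/\sqrt{\tau(1-\tau)})$. Therefore

$$
\mathbb E_0\sum_{i\ne i'}(e_i\cdot e_{i'})^2\le\frac{N^2}{P^2}\sum_kp_k^2\lesssim Nd^2\log N.
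$$

With high probability, $|e_i|^2\le\operatorname{Occ}_i(2d)\log^2N$ for all $i$. By (7), $\sum_i|e_i|^4=O_{\mathbb P}(Nd^2\log^4N)$. Altogether $\operatorname{Tr}(EE^\top)^2=O_{\mathbb P}(\sqrt N\log^6N)=o_{\mathbb P}(n)$.

Now take independent copies $\mathbf B'_i$. On each long interval, a path is its linear interpolation plus a bridge. In every inactive cell, exchange the bridges of $\mathbf B_i$ and $\mathbf B_i'$, keeping all values at the $\tau_j$. Activity depends only on these values and on $\mathcal M$. The new pair $(\tilde{\mathbf B},\tilde{\mathbf B}')$ therefore has the same law as the old one, given $\mathcal M$.

Let $\tilde X_i,\tilde\chi_i,\tilde a_i$ be built from $\tilde{\mathbf B}_i$. With high probability $\tilde\chi_i=\chi_i$ for all $i$, because the paths agree in active cells and neither reaches zero in inactive ones. Set

$$
Z'_{ik}=\tilde a_i(\bar t_k)\cdot\Delta_k\tilde{\mathbf B}_i',\qquad Y'_{ik}=\tilde\chi_i(\bar t_k)\Delta_k\Gamma+Z'_{ik}.
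$$

Then $Y'$ has the law (11).

The restriction of $Z'$ to active cells is negligible by the computation above. In an inactive cell, $\mathbf B_i$ and $\tilde{\mathbf B}_i'$ have the same bridge, so $Z_{ik}-Z'_{ik}$ is constant in $k$. That part of $Z-Z'$ has rank at most $\sqrt N$. ∎

From now on $Y'$ denotes the matrix (11). Within a short interval, the noise variance is constant along each row. We may therefore rotate the columns of that interval so that the vector $(\Delta_k\Gamma)_k$ points along the first one. After reordering, $Y'$ becomes

$$
[\,Y_1,\ Z_0\,],\qquad Y_1=A_1+Z_1,\qquad (A_1)_{il}=\chi_i(u_l)\Big(\sum_{k:\,\bar t_k=u_l}(\Delta_k\Gamma)^2\Big)^{1/2}.
$$

Here $Y_1$ has $m$ columns. Given the paths, all entries of $Z_1$ and $Z_0$ are independent centered Gaussians, with variance $v_i(u_l)/P$ in the columns that come from interval $l$.

### D. The bulk and its resolvent

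We now condition on $\mathcal M$.

**Lemma 3.** *Let $x>x_1>x_+$. Then (2) holds, $h_x$ is continuous on $(0,1)$, and*

$$
\frac1x\le g_x\le\frac1{x-x_1}\ \text{ a.s.},\qquad 1\le h_x\le\frac x{x-x_1}.
$$

*Proof.* Put $\alpha_y(t)=q\,\mathbb E_0[v(t)g_y]$. All the series have nonnegative coefficients, so (3) gives the following identities in $[0,\infty]$:

$$
yg_y=1+g_y\int vh_y,\qquad h_y=\sum_{p\ge0}\alpha_y^p .
$$

At $y=x_1$ we have $\mathbb E_0g_y<\infty$. Hence $\int vh_{x_1}\le x_1$ almost surely, and $\int\alpha_{x_1}h_{x_1}<\infty$.

By dominated convergence, $\alpha_y$ is continuous on $(0,1)$ for $y\ge x_1$. It follows that $\alpha_{x_1}\le1$ there. Since $yg_y$ and $h_y$ are nonincreasing in $y$, we get $\alpha_x\le x_1/x$ and $\int vh_x\le x_1$. These give the claims. ∎

We use the version $g_x=1/\max(x-\int vh_x,\ x-x_1)$, which is defined on all paths. It is bounded and Lipschitz in $\chi\in L^1[0,1]$. In particular, it is continuous at every path whose zero set has measure zero.

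Gaussian conditioning is weakly continuous, so $\ell_x(t)=\ell(t)\,\mathbb E_0[g_x\mid X(t)=0]$. This function is positive and continuous on $(0,1)$, and is $O((t(1-t))^{-1/2})$.

**Lemma 4.** *Part (i) of the theorem holds. For $x>x_+$, $\|Z_0\|^2<x$ with high probability. Put $R=(x-Z_0Z_0^\top)^{-1}$ and $G=\operatorname{diag}(g_x(X_i))$. If the columns of $Q$ are an orthonormal basis of the range of $Y_1$, then $Q^\top(R-G)Q$ is negligible.*

*Proof.* Some variances vanish when $\beta<0$. We therefore add independent $N(0,\eta/P)$ entries to $Z_0$, obtaining $Z_\eta$ with variance matrix $\mathsf S$. With high probability $\|Z_\eta-Z_0\|\lesssim\sqrt\eta$.

Apply Appendix A to $Z_\eta$, given the paths. The expansion at infinity of its solution $(\mathsf g,\mathsf h)$ obeys (3), with $\int v\,\cdot$ replaced by $\mathsf S$ and $q\mathbb E_0[v\,\cdot]$ by $\mathsf S^\top$.

By induction on $p$, its coefficients approach $g^{(p)}(X_i)$ and $h^{(p)}(\bar t_k)$, uniformly in $i,k$ and in probability, as $N\to\infty$ and then $\eta\to0$. For sums over $k$, use (8) and the boundedness and continuity of $h^{(p)}$. For sums over $i$, use Hoeffding's inequality and a union bound.

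Thus the moments of the measure $\nu_N$ of Appendix A tend to $\mathbb E_0g^{(p)}$. Negligible changes and changes of rank $m=o(N)$ do not affect the limiting distribution. This proves (i).

Next choose $x_+<x_2<x_3<x$, and $\epsilon>0$ with $(1+\epsilon)x_2<x_3$. Set $\bar g_i=g_{x_2}(X_i)$ and $\bar h_k=(1+\epsilon)h_{x_2}(\bar t_k)$. By (2), Lemma 3 and the same two approximations, for all small $\eta$ we have, with high probability,

$$
1/\bar g+\mathsf S\bar h\le x_3,\qquad 1/\bar h+\mathsf S^\top\bar g\le1 .
$$

By induction, all partial sums of the series for $\mathsf g(x_3)$ and $\mathsf h(x_3)$ are then bounded by $\bar g$ and $\bar h$. The $p$-th coefficient of $\mathsf g_i$ is therefore $O(x_3^p)$, uniformly in $i$ and in small $\eta$.

This has two consequences. First, $\nu_N$ is supported in $[0,x_3]$. Second, $\max_i|\mathsf g_i(x)-g_x(X_i)|\to0$ in the same double limit.

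Appendix A now gives the bound on $\|Z_0\|$. The resolvent $R_\eta$ of $Z_\eta Z_\eta^\top$ is within $O(\sqrt\eta)$ of $R$ in norm. Its diagonal approaches $G$ uniformly, and its off-diagonal part $R_\eta^{\rm off}$ has entries at most $N^{-9/20}$.

Multiplying the rows of $Z_\eta$ by independent signs preserves its law given the paths and $Q$. Averaging over these signs gives

$$
\mathbb E_{\rm signs}\|Q^\top R_\eta^{\rm off}Q\|_{\rm HS}^2\le2m^2N^{-9/10}\le2N^{3/5}=o(n).
$$

Letting $\eta\to0$ finishes the proof. ∎

### E. Reduction to an integral operator

For $x>x_+$, define $T:L^2[0,1]\to\mathbb R^N$ by

$$
(Tf)_i=\sqrt{g_x(X_i)}\int_0^1\chi_i(t)\sqrt{h_x(\bar t)}\,f(t)\,dt .
$$

**Lemma 5.** *For every $\epsilon\in(0,1)$,*

$$
\mathcal N(1+\epsilon;\gamma T^*T)-o_{\mathbb P}(n)\le\mathcal N(x;Y'Y'^\top)\le\mathcal N(1-\epsilon;\gamma T^*T)+o_{\mathbb P}(n).
$$

*Proof.* Since $x-Y'Y'^\top=R^{-1}-Y_1Y_1^\top$, Sylvester's law of inertia gives

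$$
\mathcal N(x;Y'Y'^\top)=\mathcal N(1;Y_1^\top RY_1).
$$

Each of the following steps moves the level by an arbitrarily small amount and the count by $o_{\mathbb P}(n)$.

By Lemma 4 and $G\succeq1/x$, for any $\epsilon'>0$ the matrix $Y_1^\top RY_1$ lies between $(1\mp\epsilon')Y_1^\top GY_1$, up to rank $o_{\mathbb P}(n)$.

Let $\Pi_1$ project onto the range of $G^{1/2}A_1$. Given the paths, $\Pi_1G^{1/2}Z_1$ is a Gaussian map between spaces of dimension at most $m$. Its bilinear forms on unit vectors have variance $O(1/P)$, so a net argument bounds its norm by $O_{\mathbb P}(\sqrt{m/P})$. Subtracting it from $G^{1/2}Y_1$ removes the cross terms. The Gram matrix becomes $A_1^\top GA_1+Z_1^\top GZ_1+o_{\mathbb P}(1)$.

The entries of $Z_1^\top GZ_1$ have conditional variance $O(1/N)$, and $m^2/N=o(n)$. Its conditional mean is diagonal, with entries

$$
P^{-1}\sum_ig_x(X_i)v_i(u_l)=1-1/h_x(u_l)+o_{\mathbb P}(1),
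$$

uniformly in $l$. Put $D_h=\operatorname{diag}(h_x(u_l))$, which is bounded above and below. By inertia again, it remains to count the singular values of $G^{1/2}A_1D_h^{1/2}$ above 1.

On every short interval, $\sum(\Delta_k\Gamma)^2$ is $\gamma(1+o_{\mathbb P}(1))$ times the length, uniformly. Up to factors $1+o_{\mathbb P}(1)$, these singular values are therefore those of $\sqrt\gamma\,T$ with $\chi_i(t)$ replaced by $\chi_i(\bar t)$. By (7), that replacement has squared Hilbert–Schmidt norm $O_{\mathbb P}(N^{5/8})$. ∎

## IV. Counting the outliers

### A. A Weyl law for Brownian signs

Extend $\Gamma$ and $\xi$ to $[0,\infty)$. Put $\Xi=\Gamma+\xi$ and $\chi^y(t)=\mathbf 1\{y+\Xi(t)>0\}$. For an interval $I$, let $K_I$ be the positive operator on $L^2(I)$ with kernel

$$
K_I(s,t)=\int_{\mathbb R}dy\ \mathbb E\Big[\operatorname{Cov}\big(\chi^y(s),\chi^y(t)\,\big|\,\Gamma,\xi|_{\partial I}\big)\,\Big|\,\Gamma\Big].
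$$

It has finite trace, because $\int|\chi^y(t)-\chi^y(s)|\,dy=|\Xi(t)-\Xi(s)|$. It depends only on the increments of $\Gamma$ in $I$.

Let $\mathcal C_I(y_0,y_1)$ be the covariance operator of $\chi^y$ on $I$, given $\Gamma$ and the endpoint values $y_0,y_1$ of $y+\Xi$. Then

$$
K_I=\iint\mathcal C_I(y_0,y_1)\,\varphi_I(y_1-y_0)\,dy_0\,dy_1.\tag{12}
$$

Here $\varphi_I$ is the Gaussian density whose mean is the increment of $\Gamma$ over $I$ and whose variance is $(2-\gamma)|I|$.

**Lemma 6.** *As $L\to\infty$, $L^{-1}\mathcal N(1;K_{[0,L]})\to\kappa_\gamma$ in $L^1$, for a constant satisfying (5). The spectrum of $K_I$ has the law of that of $|I|^{3/2}K_{[0,1]}$.*

*Proof.* The last claim is Brownian scaling: $dy$ contributes $|I|^{1/2}$ and $dt$ contributes $|I|$.

Split $I$ into $I'$ and $I''$. Conditioning also on the value of $\xi$ at the splitting point decreases the expected covariance, and makes the two pieces independent. Hence

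$$
\boxed{\,K_I\succeq K_{I'}\oplus K_{I''}.\,}
$$

The function $f(L)=\mathbb E\,\mathcal N(1;K_{[0,L]})$ is therefore superadditive. Appendix B shows that $f(L)=O(L)$. By Fekete's lemma,

$$
f(L)/L\to\kappa_\gamma:=\sup_Lf(L)/L<\infty.
$$

Cut $[0,L]$ into pieces of length $L_0$. Their counts are i.i.d., so $\liminf L^{-1}\mathcal N(1;K_{[0,L]})\ge f(L_0)/L_0$ almost surely. Letting $L_0\to\infty$, the lower limit is at least $\kappa_\gamma$. Together with convergence of the means, this gives convergence in $L^1$. The bounds (5) are proved in Appendix B. ∎

### B. Proof of the theorem

**Lemma 7.** *For $x>x_+$ and $z>0$, in probability,*

$$
n^{-1}\mathcal N(z;T^*T)\to\kappa_\gamma z^{-2/3}\int_0^1(h_x\ell_x)^{2/3}dt .
$$

*Proof.* *Step 1: the ends of the time interval.* Restrict $T$ to times within $2\delta$ of $\{0,1\}$, and freeze $\chi_i$ there on intervals of length $1/n$. The frozen operator has rank $O(\delta n)$. By (7), the squared Hilbert–Schmidt error before applying the bounded weights has mean $O(n\sqrt\delta)+o(n)$.

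These times therefore contribute $O_{\mathbb P}((\delta+\sqrt\delta/\epsilon)n)$ eigenvalues above $\epsilon$. By Weyl's inequality, letting $\delta\to0$ and then $\epsilon\to0$, it suffices to treat the long intervals contained in $[\delta,1-\delta]$.

*Step 2: the conditional mean is negligible.* Let $\mathcal G$ be generated by $\mathcal M$ and all the $\mathbf B_i(\tau_j)$. Put $\bar\chi_i=\mathbb E[\chi_i\mid\mathcal G]$. Let $X'$ be a copy of $X$ that is conditionally independent of it given $\mathcal G$. Then

$$
\mathbb E(\bar\chi(t)-\bar\chi(s))^2\le\mathbb P\big(\chi(t)\ne\chi(s),\ \chi'(t)\ne\chi'(s)\big).
$$

Suppose $|t-s|\le N^{-5/8}$. Up to probability $O(N^{-10})$, the event on the right forces $|X(t)|,|X'(t)|\le N^{-5/16}\log N$.

For $t\in I_j$, put $\mathsf v(t)=(t-\tau_{j-1})(\tau_j-t)/|I_j|$. The variables $X(t)+X'(t)$ and $X(t)-X'(t)$ are independent Gaussians. The first has variance at least $2\delta$, and the second has variance $2(2-\gamma)\mathsf v(t)$. The probability is thus $O(N^{-5/8}\mathsf v(t)^{-1/2}\log^2N)$.

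Since $\int\mathsf v^{-1/2}\lesssim N^{1/4}$, freezing all the $\bar\chi_i$ on intervals of length $N^{-5/8}$ costs $O_{\mathbb P}(N^{5/8}\log^2N)$ in squared Hilbert–Schmidt norm. The frozen operator has rank $O(N^{5/8})$. So we may replace $\chi_i$ by $\chi_i-\bar\chi_i$ in $T$.

By (8), we may also replace $g_x(X_i)$ by the $\mathcal G$-measurable weight $g_i^*=g_x(X_i^*)$. This changes singular values by factors $1+o_{\mathbb P}(1)$.

*Step 3: averaging over stocks.* After these changes, $T^*T=\sum_i\psi_i\otimes\psi_i$, with conditionally i.i.d. functions

$$
\psi_i(t)=\sqrt{g_i^*h_x(\bar t)}\,(\chi_i-\bar\chi_i)(t).
$$

Jensen's inequality and (7) give $\mathbb E\|\chi-\bar\chi\|_2^4\le16\,\mathbb E\|\chi-\chi^*\|_2^4\lesssim d^2$. Therefore

$$
\mathbb E_0\big\|T^*T-N\mathbb E_0[\psi\otimes\psi]\big\|_{\rm HS}^2\le N\,\mathbb E_0\|\psi\|_2^4=O_{\mathbb P}(Nd^2)=o_{\mathbb P}(n).
$$

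Given $\mathcal G$, the bridges on different long intervals are independent, so $\mathbb E_0[\psi\otimes\psi]$ is block diagonal. The calibration term in $X$ is linear in time and does not change these bridges. Apart from the factors $\sqrt{h_x(\bar t)}$, block $j$ is thus

$$
\iint\mathcal C_{I_j}(y_0,y_1)\,\pi_j(y_0,y_1)\,dy_0\,dy_1.\tag{13}
$$

Here $\pi_j$ is the density of $(X(\tau_{j-1}),X(\tau_j))$ given $\mathcal M$, multiplied by the conditional mean of $g^*$ given $\mathcal M$ and these endpoints.

*Step 4: comparison with (12).* A path that changes sign and has an endpoint outside $[-d,d]$ oscillates by more than $d$. Endpoints outside $[-d,d]^2$ therefore contribute a trace $O_{\mathbb P}(N^{-9})$ to (12) and (13), summed over $j$. For (12), use that the starting points $y$ which produce a sign change have Lebesgue measure equal to the oscillation.

We claim that, uniformly in $j$ and on $[-d,d]^2$,

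$$
\pi_j(y_0,y_1)=(1+o(1))\,\ell_x(\tau_j)\,\varphi_{I_j}(y_1-y_0).\tag{14}
$$

Condition on $\mathcal M$ and on $X(\tau_{j-1})=y_0$. The increment of $X$ over $I_j$ is Gaussian. Its mean and variance differ from those of $\varphi_{I_j}$ by $O(|I_j|)$ and $O(|I_j|^2)$. Since $y_1-y_0$ is within $3d$ of the mean of $\varphi_{I_j}$, the ratio of the two densities is $1+O(d)$. The density of $X(\tau_{j-1})$ at $y_0$ is $(1+o(1))\ell(\tau_j)$.

The covariance of this increment with any $X(s)$ is $O(|I_j|)$. Conditioning on the increment thus adds to the path a bounded regression function, multiplied by a quantity that tends to zero in probability. Along any sequence with $\tau_j\to t$, the conditioned paths $X$ and $X^*$ both converge in law to $X$ given $X(t)=0$. That path almost surely has a zero set of measure zero, so the conditional mean of $g^*$ tends to $\mathbb E_0[g_x\mid X(t)=0]$. Compactness of $[\delta,1-\delta]$ gives (14).

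The operators $\mathcal C_I$ are positive, so (14) gives two-sided operator inequalities. Up to $o_{\mathbb P}(n)$ and an arbitrarily small change of $z$, the required count is

$$
\sum_j\mathcal N(1;N\lambda_jK_{I_j}),\qquad \lambda_j=h_x(\tau_j)\ell_x(\tau_j)/z.
$$

*Step 5: summation.* Since $n|I_j|\to\infty$, Lemma 6 gives, for each fixed $\lambda$ and uniformly in $j$,

$$
\mathbb E\left|\frac{\mathcal N(1;N\lambda K_{I_j})}{n|I_j|}-\kappa_\gamma\lambda^{2/3}\right|\to0.
$$

By monotonicity in $\lambda$, a finite grid gives the same conclusion with a supremum over bounded $\lambda$ inside the expectation. We may therefore substitute the $\lambda_j$, although they depend on $\mathcal M$. The result is a Riemann sum for the stated integral. ∎

Lemmas 5 and 7 give $n^{-1}\mathcal N(x;Y'Y'^\top)\to F(x)$ for $x>x_+$. The function $F$ is continuous, by Lemma 3 and dominated convergence. Lemmas 1 and 2 and inequality (6) then transfer the limit to $C$.

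As $x$ increases to infinity, $xg_x$ and $h_x$ decrease uniformly to 1. This proves the last assertion of (iii). The counting functions are monotone, and $F$ is continuous and tends to zero, so the convergence is uniform on $[x_++\delta,\infty)$. This completes the proof of the theorem. ∎

### C. Consequences for signal detection

The kinetics of [1] retains the $N_c$ eigenvalues $x_\mu$ below a cut-off $\Lambda$. Let $x_{\min}$ and $x_{\max}$ be the smallest and largest of them. The relaxation rates and the memory kernel are

$$
\lambda_\mu=\frac1{x_\mu-x_{\min}}-\frac1{x_{\max}-x_{\min}},\qquad H(t)=\frac1{N_c}\sum_\mu e^{-2\lambda_\mu t}.
$$

For an MP spectrum, the limiting kernel decays as $t^{-3/2}$.

**Corollary.** *Under the assumptions of the theorem, for $x_+<x<x'$, the interval $(x,x']$ contains at least*

$$
\big(F_\infty(x^{-2/3}-x'^{-2/3})+o_{\mathbb P}(1)\big)N^{2/3}
$$

*eigenvalues of $C$. For any fixed $\Lambda>(1+\sqrt q)^2$ and $t>0$,*

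$$
H(t)\le e^{-2t(\Lambda-x_+)/\Lambda^2}+o_{\mathbb P}(1).
$$

*Proof.* The first claim follows from (ii) and (iii). It implies $x_{\max}\to\Lambda$ in probability. We have $\lambda_\mu\ge(x_{\max}-x_\mu)/\Lambda^2$, and by (i) all but $o_{\mathbb P}(N)$ eigenvalues lie below $x_++\epsilon$. ∎

With such a cut-off, the mixing alone turns algebraic decay of the kernel into exponential decay. We finally check that the volatility scale in the theorem cannot be lowered.

**Proposition.** *Let $b=0$ and suppose instead that $N^{1/6}\max_i\sigma_i\to0$. Then $\mathcal N(x_0;C)=o_{\mathbb P}(N^{2/3})$ for a constant $x_0$ depending only on $q$.*

*Proof.* Put $s=\max_is_i=o(N^{1/3})$. Divide the days into $J=\lceil\sqrt{N(1+s)}\rceil=o(n)$ nearly equal blocks. In (10), replace $w_{ik}$ by $\phi'(s_iX_i(\tau))$, where $\tau$ is the start of the block.

We have $\int[\phi'(s_i(y+z))-\phi'(s_iy)]^2dy\le sz^2$. For $\tau>0$, $X_i(\tau)$ has density $O(\tau^{-1/2})$ and is independent of later increments. The replacement therefore has mean squared Hilbert–Schmidt norm $O(N(1+s)/J)=o(n)$, including the first block.

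The new matrix is the sum of a matrix of rank at most $J+1$ and a matrix of Gaussian increments with bounded predictable coefficients. The bilinear forms of the latter are subgaussian with variance at most $1/P$, so a net argument bounds its norm by a constant with high probability.

It remains to control the normalization. Each $r_{ik}$ lies between $\Delta_kU_i$ and $\Delta_kV_i$. With high probability, every row therefore has a fixed positive fraction of its entries above $P^{-1/2}$, and another below $-P^{-1/2}$. The centered rows have norms bounded below, and (6) concludes the proof. ∎

## V. Conclusion

For an equally correlated Gaussian market, in the proportional limit with daily volatilities much larger than $N^{-1/6}$, the weight $\beta$ in (1) does not act as a signal-to-noise ratio. All values in $(0,1)$ give one limiting spectrum, and all values in $(-1,0)$ give another. Each has a gapless tail of order $N^{2/3}$ eigenvalues, although the original market has one factor.

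The sample of [1] has $N=485$ and daily volatilities of a few percent, so $N^{1/6}\sigma_i$ is small there. The theorem neither confirms nor refutes the empirical detection reported for it.

The effect can be avoided by mixing logarithms. For $0<\beta<1$ and $b=0$, the prices $S_i^{1-\beta}(S_i^{\rm GBM})^\beta$ form exactly a one-factor Gaussian market, with correlation $\rho(1-\beta)^2/(\beta^2+(1-\beta)^2)$.

We have not determined the exact value of $\kappa_\gamma$ within (5), or the spectrum at distance $o(1)$ from $x_+$.

## Appendix A: Local law for Gram matrices

We use the following special case of Theorems 2.1, 2.2 and 2.4(ii) of Alt, Erdős and Krüger [7]. The representation of the individual $\mathsf g_i$ is in their Section 3.1.

**Theorem.** *Let $Z$ be an $N\times P'$ matrix with independent centered Gaussian entries of variances $\mathsf S_{ik}$. Suppose that $N/P'$ and all $N\mathsf S_{ik}$ lie in a fixed compact subset of $(0,\infty)$. The system*

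$$
1/\mathsf g=z-\mathsf S\mathsf h,\qquad 1/\mathsf h=1-\mathsf S^\top\mathsf g
$$

*has a unique solution of the form $\mathsf g_i(z)=\int(z-y)^{-1}\nu_{N,i}(dy)$, with probability measures $\nu_{N,i}$ on a fixed compact subset of $[0,\infty)$. Put $\nu_N=N^{-1}\sum_i\nu_{N,i}$. For each $\epsilon>0$, with probability tending to one uniformly in $\mathsf S$, we have $\|Z\|^2\le\max\operatorname{supp}\nu_N+\epsilon$ and*

$$
\max_{i,j}\big|(z-ZZ^\top)^{-1}_{ij}-\mathsf g_i(z)\delta_{ij}\big|\le N^{-1/2+\epsilon}
$$

*whenever $\epsilon\le|z|\le1/\epsilon$ and $\operatorname{dist}(z,\operatorname{supp}\nu_N)\ge\epsilon$.*

## Appendix B: Bounds on the Weyl constant

For a positive trace-class operator $K$, put

$$
\Psi(K)=\operatorname{Tr}\min(K,1)=\int_0^1\mathcal N(z;K)\,dz=\min_\Pi\{\operatorname{rank}\Pi+\operatorname{Tr}(1-\Pi)K\},
$$

where $\Pi$ ranges over orthogonal projections. The last expression shows that $\Psi$ is monotone, concave and subadditive.

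**Removing the endpoint conditioning.** On the functions of mean zero in $L^2[0,L]$, define $\tilde K$ by

$$
\langle\psi,\tilde K\psi\rangle=\int dy\ \mathbb E\Big[\Big(\int\chi^y\psi\Big)^2\,\Big|\,\Gamma\Big].
$$

It is the compression of $K_{[0,L]}$ plus the operator $\bar K$ obtained by replacing $\chi^y$ with $\bar\chi^y=\mathbb E[\chi^y\mid\Gamma,\xi(L)]$. We claim that $\mathbb E\Psi(\bar K)=o(L)$.

Freeze $\bar\chi^y$ on intervals of fixed length $L_0$, at a cost $L/L_0+1$ in rank. Let $\Xi'$ be a conditionally independent copy of $\Xi$ given $(\Gamma,\xi(L))$. Then $\mathbb E\int(\bar\chi^y(t)-\bar\chi^y(s))^2dy$ is at most the mean length of the overlap of the intervals with endpoints $\Xi(s),\Xi(t)$ and $\Xi'(s),\Xi'(t)$.

For $|t-s|\le L_0$ this mean is bounded. It tends to zero as $\min(t,L-t)\to\infty$, because the variance of $\Xi(t)-\Xi'(t)$ diverges. Hence $\mathbb E\Psi(\bar K)\le L/L_0+o(L)$ for every $L_0$, which proves the claim. By interlacing and subadditivity,

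$$
\mathbb E\Psi(K_{[0,L]})=\mathbb E\Psi(\tilde K)+o(L).\tag{15}
$$

**Fourier representation.** Put $D=1-\gamma/2$, and let $O_a$ have kernel $e^{-a|t-s|}$ on $[0,L]$. Plancherel's identity in $y$ gives

$$
\langle\psi,\tilde K\psi\rangle=\int_{\mathbb R}\frac{d\omega}{2\pi\omega^2}\,\big\langle e^{i\omega\Gamma}\psi,\ O_{D\omega^2}\,e^{i\omega\Gamma}\psi\big\rangle.\tag{16}
$$

We have $O_a=2a(a^2-\partial_t^2)^{-1}$, with the Robin conditions $u'(0)=au(0)$ and $u'(L)=-au(L)$. It therefore lies above the corresponding Dirichlet operator and below the Neumann one. We also record

$$
\int_{\mathbb R}\frac{d\omega}{2\pi\omega^2}\,\frac{2D\omega^2}{D^2\omega^4+\lambda^2}=\sqrt{\frac D2}\,\lambda^{-3/2}
$$

and

$$
\Sigma_L(D):=\sum_{j\ge1}\min\Big(1,\sqrt{\frac D2}\Big(\frac L{\pi j}\Big)^{3/2}\Big)=\frac{3L}\pi\Big(\frac D2\Big)^{1/3}+O(1).
$$

**Upper bound.** Averaging (16) over $\Gamma$ removes the phases and replaces $D$ by 1. Concavity and the Neumann comparison give $\mathbb E\Psi(\tilde K)\le\Sigma_L(1)$. With (15), this proves the bound $f(L)=O(L)$ used in Lemma 6.

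**Lower bound.** Let $\Pi$ be a projection of rank $r$ within the functions of mean zero. Its complement there has codimension $r+1$ in $L^2[0,L]$, and multiplication by $e^{i\omega\Gamma}$ preserves this codimension. Apply Ky Fan's principle and the Dirichlet comparison for each $\omega$ in (16). Integration gives

$$
\operatorname{Tr}(1-\Pi)\tilde K\ge\sum_{j>r+1}\sqrt{\frac D2}\Big(\frac L{\pi j}\Big)^{3/2}.
$$

Hence $\Psi(\tilde K)\ge\Sigma_L(D)-1$.

Finally, scaling and dominated convergence, using $f(L)\le\kappa_\gamma L$, give

$$
\frac1L\,\mathbb E\Psi(K_{[0,L]})=\frac1L\int_0^1f(Lz^{-2/3})\,dz\to3\kappa_\gamma .
$$

Together with (15) and the two bounds, this proves (5). ∎
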